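\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\bH}{\mathbf H}
\newcommand{\bx}{\mathbf x}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bo}{\mathbf o}
\newcommand{\zt}{\tilde z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\sy}{\mathsf y}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\chol}{chol}
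\DeclareMathOperator{\triu}{triu}

\begin{document}

\title{On the Horizon of State Evolution for Approximate Message Passing with Discontinuous Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider approximate message passing (AMP) with denoisers that have jumps. State evolution (SE) is known to describe it at a fixed iteration as the number $K$ of unknowns grows, and we ask how accurately, and for how many iterations, it does so. For Gaussian matrices, sub-Gaussian priors, and thresholds that are fixed or scaled by the estimated noise level, it is first shown that averages such as the mean square error and the symbol error rate have Gaussian fluctuations of order $K^{-1/2}$ and a bias of order at most $K^{-1}$, up to logarithms, with bounds that allow the number of iterations to grow. Then, when SE converges, we prove a dichotomy governed by the spectral radius $\lambda_*$ of an explicit $2\times2$ matrix. If $\lambda_*<1$, SE holds for polynomially many iterations. If $\lambda_*>1$, the deviation from SE grows from $K^{-1/2}$ to $K^{-o(1)}$ in $(1+o(1))\log K/(2\log\lambda_*)$ iterations. The matrix depends on how the Onsager coefficient is computed, so coefficients with the same limit are not interchangeable: for a binary slicer at high load, the offline coefficient has a logarithmic horizon and the residual-based one a polynomial horizon. A band-limited coefficient, which needs no prior, has a polynomial horizon whenever the fixed point of SE is linearly stable.
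\end{abstract}

\section{Introduction}
The usefulness of approximate message passing (AMP) \cite{dmm} rests on state evolution (SE) \cite{bm,bolt}, a scalar recursion that predicts the law of its iterates for a large number $K$ of unknowns. For slicers, quantizers and hard thresholding, the prediction is correct only if the Onsager coefficient accounts for the jumps, as anticipated in \cite{tanaka}. Ranasinghe, Takahashi and Abreu \cite[Thm.~1]{rta} proved SE for such denoisers with two coefficients, one computed offline from SE and one computed from the residual and the prior. Liu, Adhikari and Pandit \cite{lap} then treated vector AMP with multivariate, data-dependent jumps, using a kernel density estimate in place of the prior. Tensor programs \cite{yang} also allow non-smooth functions. All of these are limit theorems at a fixed iteration. Rates and growing numbers of iterations are posed as open problems in \cite{rta}, whose simulations suggest a bias of order $1/K$.

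Finite-size results are available for continuous nonlinearities. Under Lipschitz assumptions they reach $o(\log K/\log\log K)$ iterations \cite{rv} or $o(\log K)$ iterations \cite{reeves}. Polynomial horizons are known for particular algorithms, including soft thresholding and Huber regression \cite{lw}, and phase retrieval \cite{csx}. A jump is an obstacle to such arguments, since it turns a root-mean-square perturbation $e$ into one that can be as large as $e^{1/3}$. Iterating this estimate, which drives the proof in \cite{rta}, uses up an initial accuracy $K^{-1/2}$ in $O(\log\log K)$ steps.

We turn this sensitivity to our advantage. A jump keeps the iterates from becoming nearly collinear, so their covariance over time is well conditioned. The law of a coordinate is then a smooth function of a small number of order parameters, even though the denoiser is not smooth, and SE can be linearized in those parameters. Our contributions are the following.
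\begin{itemize}
\item We prove a finite-size version of \cite[Thm.~1]{rta}, consisting of a concentration bound, a bias bound and a Gaussian approximation (Theorem~\ref{thm:main}). It covers at least $c\log K$ iterations and allows thresholds set from the residual.
\item For a fixed denoiser with convergent SE, we give a criterion that decides between a polynomial and a logarithmic horizon, except at its boundary, and we find the exact constant in the logarithmic case (Theorem~\ref{thm:dich}).
\item We show that stability of the scalar SE recursion is not sufficient for a long horizon, and that the two coefficients of \cite{rta} can lie on opposite sides of the criterion (Corollary~\ref{cor:slicer}). For the prior-free coefficient of Definition~\ref{def:coef}(c), it is sufficient.
\end{itemize}

\emph{Notation:} Bold symbols have dimensions of order $K$, and plain vectors and matrices are indexed by time. The mean of the entries of $\bu$ is $\av{\bu}$. The variables $\zt,\zt_1,\zt_2,\dots$ are standard Gaussian, with density $\varphi$ and distribution function $\Phi$. We write $\chol$ for the lower-triangular Cholesky factor, $\triu$ for the upper-triangular part including the diagonal, $e_s$ for a unit coordinate vector, $1$ for the all-ones vector where appropriate, and $\mathsf W_1$ for the Wasserstein-1 distance between laws. The pointwise derivative $\eta'_{\rm ae}$ is set to zero where it does not exist.

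\section{AMP and Its Two-Time State Evolution}
The observations are $\mathbf y=\bH\bx+\mathbf z\in\R^N$, with mutually independent $H_{nk}\sim\mathcal N(0,1/N)$, $x_k\sim p$ and $z_n\sim\mathcal N(0,\sigma_z^2)$. Both $\sigma_z>0$ and $\alpha=K/N$ are fixed. Given functions $\eta_t$ and $\iota\in\{0,\frac12\}$, let $\eta_t(u;v)=v^\iota\eta_t(u/v^\iota)$. From $\bx^0=\br^0=\mathbf 0$ and $b_0=0$, AMP computes
\begin{equation}\label{eq:amp}
\br^t=\mathbf y-\bH\bx^{t-1}+\alpha b_{t-1}\br^{t-1},\qquad
\bar\bx^t=\bx^{t-1}+\bH\tp\br^t,\qquad
\bx^t=\eta_t(\bar\bx^t;\hat v_t),
\end{equation}
where $\hat v_t=\norm{\br^t}^2/N$, replaced by $1$ if it vanishes. The choice $\iota=0$ is the algorithm of \cite{rta}, while $\iota=\frac12$ scales the thresholds by the estimated noise level. We put $\mathbf w^t=\bar\bx^t/\hat v_t^\iota$. With $x\sim p$ independent of $\zt$, SE reads
\[
v_1=\sigma_z^2+\alpha\E x^2,\qquad v_{t+1}=\Psi_t(v_t),\qquad
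\Psi_t(v)=\sigma_z^2+\alpha\E\big(\eta_t(x+\sqrt v\zt;v)-x\big)^2 .
\]
Its two-time form is the centred Gaussian sequence $(Z_t)$, independent of $x$, whose covariance $\Sigma$ is defined recursively by
\[
\Sigma_{ts}=\sigma_z^2+\alpha\E[Q_tQ_s],\qquad Q_1=x,\qquad Q_{t+1}=x-\eta_t(x+Z_t;v_t).
\]
Thus $\Sigma_{tt}=v_t$. We also write $W_t=(x+Z_t)/v_t^\iota$ and $W(v)=(x+\sqrt v\zt)/v^\iota$.

\begin{assumption}\label{ass}
There is $L\ge1$ such that, for all iterations $t$ considered:
(i) $\E e^{x^2/L}\le2$;
(ii) $|\eta_t(u)|\le L(1+|u|)$, and $\eta_t$ is $C^2$ with $|\eta_t'|,|\eta_t''|\le L$ away from break points $\beta_{t,j}\in[-L,L]$, which are at least $1/L$ apart;
(iii) at least one of the jumps $\Delta_{t,j}=\eta_t(\beta_{t,j}^+)-\eta_t(\beta_{t,j}^-)$ has modulus at least $1/L$;
(iv) $v_t\le L$.
\end{assumption}

We speak of the \emph{stationary case} if, moreover, $\eta_t=\eta$ for all $t\geq1$ and $v_t$ converges to some $v_*$. Constants $c,C>0$ may change from line to line and depend on the model, but never on $K$ or on the iteration. The first lemma is a form of the square-root growth of small distances, familiar from networks of sign neurons \cite{dgz}.

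\begin{lemma}[Jumps prevent degeneracy]\label{lem:jump}
There are $c,\tau_0>0$ such that the following hold for all $t$.
\begin{enumerate}
\item[(i)] Let $0<\tau\le\tau_0$, $v\in[\sigma_z^2,L]$, and let $x$, $Z'\sim\mathcal N(0,v-\tau^2)$ and $\zt$ be independent. Let $\tilde Q$ be the residual of the least-squares fit of $x-\eta_t(x+Z'+\tau\zt;v)$ by an affine function of $\zt$, conditionally on $(x,Z')$. Then $\alpha\E\tilde Q^2\ge c\tau$.
\item[(ii)] $\Var(Z_t\mid Z_1,\dots,Z_{t-1})\ge c$.
\item[(iii)] The leading $t\times t$ block of $\Sigma$ satisfies $\Sigma_{[t]}\succeq ct^{-2}I$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For small $\tau_0$, the density of $x+Z'$ is bounded below on compact sets. With probability at least $c\tau$, this variable is therefore within $\tau$ of the largest jump of $\eta_t(\cdot;v)$. On $|\zt|\le2$, the function to be fitted then differs by $O(\tau)$ from a step of height at least $c$ located in $[-1,1]$. Such a step has $L^2([-2,2],\varphi)$-distance at least $c$ from the affine functions.

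(ii) Call the conditional variance $\tau_t^2$, and let $\tau=\min(\tau_t,\tau_0)$. Write $Z_t=Z'+\tau\zt$, with $\zt$ independent of $(x,Z',Z_1,\dots,Z_{t-1})$. As $Q_1,\dots,Q_t$ do not involve $\zt$, part (i) gives
\[
\tau_{t+1}^2\ge\alpha\min_{u\in\R^t}\E\Big(Q_{t+1}-\sum_{s\le t}u_sQ_s\Big)^2\ge c\min(\tau_t,\tau_0).
\]
Hence $\tau_t\ge\min(c,\tau_0,\sigma_z)$ by induction.

(iii) Suppose that $\Sigma_{[t]}\succeq\tau^2I$ with $\tau=c_1/t\le\tau_0$, and write $Z_s=Z'_s+\tau\zt_s$ with independent $Z',\zt_1,\dots,\zt_t$. Given $(x,Z')$, the variables $Q_2,\dots,Q_{t+1}$ are independent. For a unit vector $u=(u_1,u')\in\R^{1+t}$, part (i) and the triangle inequality give, respectively,
\[
u\tp\Sigma_{[t+1]}u\ge c\tau\norm{u'}^2,\qquad (u\tp\Sigma_{[t+1]}u)^{1/2}\ge\sigma_z|u_1|-\sqrt{Lt}\,\norm{u'}.
\]
Thus $u\tp\Sigma_{[t+1]}u\ge\min(\sigma_z^2/4,c_2\tau/t)$, with $c_2$ independent of $c_1$. The induction closes for $c_1=\min(c_2,\tau_0,\sigma_z/2)$.
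\end{proof}

\section{Onsager Coefficients and the Stability Matrix}
Let $f_v$ be the density of $W(v)$. Gaussian integration by parts \cite[Lemma~4]{tib}, \cite[Lemma~2]{rta} gives
\[
\bar b_t(v)\triangleq v^{-1/2}\E[\zt\,\eta_t(x+\sqrt v\zt;v)]=\E\,\eta'_{t,\rm ae}(W(v))+\sum_j\Delta_{t,j}f_v(\beta_{t,j}).
\]

\begin{definition}\label{def:coef}
We consider $b_t=\av{\omega_t(\mathbf w^t)}+h_t(\hat v_t)$ with one of three choices:
\begin{enumerate}
\item[(a)] \emph{distributional}: $\omega_t=0$, and $h_t$ is the constant $\bar b_t(v_t)$;
\item[(b)] \emph{SE-corrected}: $\omega_t=\eta'_{t,\rm ae}$ and $h_t(v)=\sum_j\Delta_{t,j}f_v(\beta_{t,j})$;
\item[(c)] \emph{band-limited}: $\displaystyle\omega_t(w)=\eta'_{t,\rm ae}(w)+\sum_j\Delta_{t,j}\frac{\sin((w-\beta_{t,j})\log K)}{\pi(w-\beta_{t,j})}$ and $h_t=0$.
\end{enumerate}
\end{definition}

For $\iota=0$, (a) and (b) are the coefficients of \cite{rta}. Estimating the density at the jumps by a kernel, as in (c), follows \cite{del,lap}. We use the sinc kernel \cite{davis} because its bias is negligible for Gaussian convolutions.

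Let $M_t(v)=\E\,\omega_t(W(v))+h_t(v)-\bar b_t(v)$ be the error of the coefficient at noise variance $v$. Inside an expectation, $\partial_t$ denotes the distributional derivative in $Z_t$; that is, $\E[\partial_tF]$ is the derivative of $\E F$ under a shift of the mean of $Z_t$. For $s<t$ and $u\le t$, define the \emph{gains}
\begin{equation}\label{eq:gains}
\begin{aligned}
\kappa_{ts}&=\alpha\E[\partial_t\partial_s(Q_{t+1}Q_{s+1})],&
\gamma_{tu}&=\alpha\E\big[Q_u\big(\partial_t^2Q_{t+1}+\partial_t\omega_t(W_t)\big)\big],\\
\mu_{tu}&=\alpha\E[Q_u\,\partial_t(Q_{t+1}^2)],& a_t&=\alpha M_t'(v_t).
\end{aligned}
\end{equation}
We have $M_t(v_t)=0$ for (a), and $M_t\equiv0$ for (b).

For (c), the difference between $\omega_t$ and the distributional derivative of $\eta_t$ has a bounded Fourier transform that vanishes on $(-\log K,\log K)$. Its integral against a Gaussian density of variance at least $c$, or against the first two derivatives of that density, is thus $O(e^{-c\log^2K})$. Conditioning on $x$ and $Z_{u-1}$ and using Lemma~\ref{lem:jump}(ii), we get $|M_t(v_t)|,|a_t|,|\gamma_{tu}|\le1/K$ for large $K$. For (c) we therefore \emph{redefine} $a_t=\gamma_{tu}=0$, and carry the error $1/K$ in the proofs.

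The gains now do not depend on $K$. Each involves at most two of the $Z_s$, whose covariance is uniformly non-degenerate, so the gains and $\Psi_t'(v_t)$ are uniformly bounded.

\begin{lemma}[Limits of the gains]\label{lem:limit}
In the stationary case, as $s\to\infty$ and uniformly in $t>s$, we have $\Sigma_{ts}\to c_*$ for some $c_*\in(\sigma_z^2,v_*)$, and $(\kappa_{ts},\gamma_{t,s+1},\mu_{t,s+1},a_t)\to(\kappa,\gamma,\mu,a)$. The limits are given by \eqref{eq:gains} for a pair $(Z_t,Z_s)$ with variances $v_*$ and covariance $c_*$. Moreover, $0\le\kappa<1$.
\end{lemma}
\begin{proof}
Let $(Z,\check Z)$ be centred Gaussian with variances $v_*$ and correlation $\rho$. Put $Q=x-\eta(x+Z;v_*)$, define $\check Q$ likewise, and let
\[
\Theta(\rho)=(\sigma_z^2+\alpha\E[Q\check Q])/v_* .
\]
By the Hermite expansion given $x$, $\Theta$ is a power series with non-negative coefficients, with $\Theta(0)\ge\sigma_z^2/v_*$ and $\Theta(1)=1$. Lemma~\ref{lem:jump}(i) gives $1-\Theta(\rho)\ge c\sqrt{1-\rho}$ near $1$. By convexity, $\Theta$ has exactly one fixed point $\rho_*$ in $(0,1)$. It satisfies $\rho_*>\Theta(0)$ and $\Theta'(\rho_*)<1$, and it attracts $[0,1)$. The iterates $\Theta^n$ converge to $\rho_*$ uniformly on $|\rho|\le\bar\rho<1$, because $|\Theta^n(\rho)-\Theta^n(0)|\le\Theta^n(\bar\rho)-\Theta^n(0)$.

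By Lemma~\ref{lem:jump}(ii), the correlations $\rho_{ts}$ of $(Z_t,Z_s)$, $t\neq s$, lie in such an interval. Continuity of non-degenerate Gaussian integrals gives $\rho_{t+1,s+1}=\Theta(\rho_{ts})+o(1)$ as $s\to\infty$, uniformly in $t>s$. Apply this $n$ times, and let $s\to\infty$ and then $n\to\infty$. This yields $\rho_{ts}\to\rho_*$. The claims follow with $c_*=\rho_*v_*$ and $\kappa=\Theta'(\rho_*)$.
\end{proof}

\begin{definition}
In the stationary case, $\lambda_*$ is the spectral radius of the \emph{stability matrix}
\begin{equation}\label{eq:J}
J=\begin{pmatrix}\kappa+\gamma& a\\ \mu+2c_*(\kappa+\gamma)&\Psi'(v_*)+2c_*a\end{pmatrix}.
\end{equation}
\end{definition}

As the proof will show, $J$ propagates two errors: the memory of past iterates that the Onsager term has failed to cancel, and the error in the noise variance. It is triangular for (b) and (c), which gives Table~\ref{tab}.

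\begin{table}[h]
\caption{Stability of the three Onsager coefficients}\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Coefficient&Requires&Vanishing gains&$\lambda_*$\\
\midrule
(a) distributional&SE trajectory&none in general&spectral radius of \eqref{eq:J}\\
(b) SE-corrected&prior&$a$&$\max(|\kappa+\gamma|,|\Psi'(v_*)|)$\\
(c) band-limited&neither&$a$, $\gamma$&$\max(\kappa,|\Psi'(v_*)|)$, with $\kappa<1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Accuracy and Horizon of State Evolution}
An \emph{observable} is a Borel function $\psi(x,w,v)=\sum_{i=0}^2v^{i/2}\psi_i(x,w)$ such that, after enlarging $L$ if necessary, $|\psi|\le L(1+x^2+v+v^{2\iota}w^2)$ and
\[
|\psi_i(x,w)-\psi_i(x,w')|\le L(1+|x|+|w|+|w'|)|w-w'|
\]
whenever $[w,w']$ avoids a fixed set of at most $L$ break points. Its deviation from SE is
\[
\cD_t(\psi)=\frac1K\sum_{k=1}^K\psi(x_k,w_k^t,\hat v_t)-\E\,\psi(x,W_t,v_t).
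\]
Examples are the noise estimate, $\psi=v$; the mean square error (MSE), $\psi=(x-v^\iota\eta_t(w))^2$; the symbol error rate (SER) of a slicer, $\psi=\mathbf 1\{\eta_t(w)\ne x\}$; and, in the stationary case, $\psi_*=\int_0^{v^\iota w}(x-\eta(u;v))\,du$.

\begin{theorem}[Finite-size SE]\label{thm:main}
There is an absolute constant $k_0$ with the following property. Let Assumption~\ref{ass} hold, and run \eqref{eq:amp} with coefficient (a), (b) or (c). Then there are $\lambda\ge1$, $c>0$ and $K_0$ such that, for every observable $\psi$, every $K\ge K_0$ and every $T$ with
\[
\varepsilon\triangleq(T\log K)^{k_0}\,\lambda^T K^{-1/2}\le1,
\]
we have
\begin{align}
\Pr\big(|\cD_T(\psi)|>\varepsilon\big)&\le e^{-c(T\log K)^2},\label{eq:conc}\\
|\E\,\cD_T(\psi)|&\le\varepsilon^2,\label{eq:bias}\\
\mathsf W_1\big(\cD_T(\psi),\,\mathcal N(0,V_T(\psi)/K)\big)&\le\varepsilon^2+\varepsilon K^{-1/4},\label{eq:clt}
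\end{align}
where $V_T(\psi)$ is given in \eqref{eq:V}. In the stationary case, any $\lambda\ge1$ with $\lambda>\lambda_*$ can be used, with $K_0$ depending on it.
\end{theorem}

\begin{theorem}[Dichotomy]\label{thm:dich}
In the stationary case, the following hold for each of the three coefficients.
\begin{enumerate}
\item[(i)] Let $\lambda_*<1$. For each observable, with probability at least $1-2e^{-c\log^2K}$ for large $K$,
\[
|\cD_t(\psi)|\le(t\log K)^{k_0}K^{-1/2}\quad\text{for all } t\le K^{1/(4k_0)}.
\]
For coefficient (c), the condition $\lambda_*<1$ is equivalent to $|\Psi'(v_*)|<1$.
\item[(ii)] Let $\lambda_*>1$, $\vartheta\in(0,1)$ and $T=\lfloor\vartheta\log K/(2\log\lambda_*)\rfloor$. Then every observable satisfies $|\cD_T(\psi)|\le K^{-(1-\vartheta)/2+o(1)}$, and
\[
|\cD_T(v)|+|\cD_T(\psi_*)|=K^{-(1-\vartheta)/2+o(1)},
\]
where the terms $o(1)$ tend to zero in probability.
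\end{enumerate}
\end{theorem}

\begin{remark}[Relation to earlier results]
For fixed $T$, \eqref{eq:conc} and the Borel--Cantelli lemma attach the rate $K^{-1/2}\log^{k_0}K$ to the almost sure limits of \cite[Thm.~1]{rta}. The bound \eqref{eq:bias} is, up to logarithms, the $1/K$ decay of the averaged MSE gap seen in \cite[Fig.~1(a)]{rta}. For (a) and (b), \eqref{eq:clt} gives a central limit theorem for $\sqrt K\cD_T$. Its variance is positive unless $\psi(x,\cdot,v_T)$ is almost everywhere affine for almost every $x$ (Step~3 below), so the order $K^{-1/2}$ is exact for the MSE and the SER.

The gain $\kappa$ is the analogue of the de Almeida--Thouless parameter in \cite{bolt}, evaluated at the non-trivial fixed point of the correlation map. A different $2\times2$ stability matrix was derived heuristically in \cite{ckz}, for measurement matrices with non-zero mean.
\end{remark}

\begin{remark}[Scope]
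Compared with \cite{rta}, we assume a sub-Gaussian prior, one more derivative between the break points, and an actual jump. Slicers, finite quantizers and hard thresholding remain covered. Some additional moment condition is needed for any rate, since $\hat v_1$ equals $\sigma_z^2+\norm{\bx}^2/N$ times an independent $\chi^2_N/N$ variable. We have not optimized $k_0$, and our polynomial horizon is shorter than the nearly linear one of \cite{lw} for soft thresholding. Theorem~\ref{thm:dich} leaves out $\lambda_*=1$, and part (ii) follows the deviation up to size $K^{-o(1)}$, not up to size one.
\end{remark}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:dich}}
We first write AMP exactly in terms of $K$ independent rows that interact only through a parameter $\hat\theta$ of dimension $O(T^2)$. This parameter solves an estimating equation with a discontinuous sample version and a smooth population version. We treat it by the classical method for Z-estimators \cite[Chs.~5 and 19]{vdv}, keeping track of the dependence on $T$.

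Put $\ell=T\log K$ and $\epsilon_t=\lambda^t/\sqrt K$. We write $X\lesssim Y$ if $|X|\le\ell^kY$ for an absolute constant $k$ and all $K\ge K_0$; this absorbs constants that depend on the model. An event is \emph{overwhelming} if it fails with probability at most $e^{-c\ell^2}$. For an array indexed by time, $|\cdot|_t$ is the largest modulus of an entry whose indices are at most $t$, and $\norm{\cdot}_\lambda=\max_{t\le T}\lambda^{-t}|\cdot|_t$. The hypothesis of Theorem~\ref{thm:main} is $\epsilon_T\le\ell^{-k_0}$, and $k_0$ is chosen last. In particular, $\ell\le\sqrt{\min(K,N)}$.

The next lemma is a version of Gaussian conditioning \cite{bolt,bm}, in the constructive form of \cite{lu,lw,csx}. Let $q_k=(x_k-x_k^{t-1})_{t\le T}$ for $1\le k\le K$, and $q_0=\sigma_z\sqrt N\,1\in\R^T$.

\begin{lemma}[Exact representation]\label{lem:rep}
On an extension of the probability space, there are $g_0,\dots,g_K\sim\mathcal N(0,I_T)$ and chi-square variables $\chi_t^2$ with $N-t+1$ degrees of freedom, independent of each other and of $\bx$, with the following property. Let
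\[
G=\frac1N\sum_{k=0}^Kq_kq_k\tp,\quad X=\frac1N\sum_{k=0}^Kq_kg_k\tp,\quad B=\alpha\sum_{t<T}b_te_{t+1}e_t\tp,\quad D=\mathrm{diag}\Big(\frac{\chi_t}{\sqrt N}\Big),\quad S_{ts}=\frac{(\br^t)\tp\br^s}N .
\]
If $G\succ0$, then $S\succ0$, and the matrices
\begin{equation}\label{eq:defs}
A=\chol S,\qquad\Gamma=\chol G,\qquad U=\triu(\Gamma^{-1}X),\qquad Y=D-U\tp
\end{equation}
satisfy
\begin{equation}\label{eq:rep}
A=BA+X+\Gamma Y\tp,\qquad(\bar x_k^t-x_k)_{t\le T}=Ag_k+Rq_k,\quad\text{where } R=AY\Gamma^{-1}-I .
\end{equation}
The same holds for the leading $t\times t$ blocks whenever $G_{[t]}\succ0$.
\end{lemma}
\begin{proof}
The matrix $\tilde\bH=[\mathbf z/(\sigma_z\sqrt N),\bH]$ has independent $\mathcal N(0,1/N)$ entries. With $\mathbf q^t=(q_{k,t})_{k=0}^K$, we have $\br^t=\tilde\bH\mathbf q^t+\alpha b_{t-1}\br^{t-1}$.

In round $t$, let $\bu_t$ be the Gram--Schmidt vector of $\mathbf q^t$. If it is undefined, choose measurably any unit vector orthogonal to $\bu_1,\dots,\bu_{t-1}$. Reveal $\tilde\bH\bu_t$, and write its component orthogonal to $\bo_1,\dots,\bo_{t-1}$ as $\chi_t\bo_t/\sqrt N$, with $\norm{\bo_t}=1$. Then reveal $\tilde\bH\tp\bo_t$. Since $\br^t\in\mathrm{span}(\bo_1,\dots,\bo_t)$, this determines $\mathbf q^{t+1}$.

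At each stage, given $\bx$ and all that has been revealed, the compression of $\tilde\bH$ to the orthogonal complements of the vectors already used still has independent $\mathcal N(0,1/N)$ entries. Let $\Pi_t$ project onto $\bu_1,\dots,\bu_t$, and let $\check{\mathbf g}^t$ be a fresh standard Gaussian vector. Then $\chi_t^2$ has the stated law, $\mathbf g^t=\sqrt N(I-\Pi_t)\tilde\bH\tp\bo_t+\Pi_t\check{\mathbf g}^t$ is standard Gaussian, and each is independent of its past. Set $g_{k,t}=g^t_k$.

If $G\succ0$, then $\mathbf q^t=\sqrt N\sum_s\Gamma_{ts}\bu_s$, and $P=\Gamma^{-1}X$ has entries $\bu_t\tp\mathbf g^s/\sqrt N$. The number $\bo_s\tp\tilde\bH\bu_t$ equals $P_{ts}$ for $s<t$, $D_{tt}$ for $s=t$, and $0$ for $s>t$. Hence
\[
\bo_s\tp\tilde\bH\bu_t=(P+Y\tp)_{ts},\qquad\tilde\bH\tp\bo_t=\mathbf g^t/\sqrt N+\sum_sY_{ts}\bu_s .
\]
Write $\br^t=\sqrt N\sum_{s\le t}A_{ts}\bo_s$. The first identity turns the recursion for $\br^t$ into the first equation of \eqref{eq:rep}. In particular $A_{tt}=\Gamma_{tt}D_{tt}>0$, so $A=\chol S$. The second identity, inserted in $\bar x_k^t-x_k=(\tilde\bH\tp\br^t-\mathbf q^t)_k$, gives the second equation.
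\end{proof}

Denote the pair $(S,R)$ of Lemma~\ref{lem:rep} by $\hat\theta$. From now on, $\theta=(S,R)$ is a free parameter, with $S$ symmetric and $R$ lower triangular, ranging over
\[
\cU=\{\theta:|\theta-\theta_0|_T\le\ell^{-k_1}\},\qquad\theta_0=(\Sigma,0),
\]
for a large absolute $k_1$. By Lemma~\ref{lem:jump}(iii), the eigenvalues of $S$ lie in $[cT^{-2},CT]$. Inversion and Cholesky factorization thus have first and second derivatives $\lesssim1$ there. For the latter, $A^{-1}\dot A$ is the lower-triangular part of $A^{-1}\dot SA^{-\mathsf T}$ with its diagonal halved.

For independent $x\sim p$ and $g\sim\mathcal N(0,I_T)$, and $A=\chol S$, define the \emph{row process}
\begin{equation}\label{eq:row}
q_1=x,\qquad w_t=S_{tt}^{-\iota}\big(x+(Ag)_t+(Rq)_t\big),\qquad q_{t+1}=x-S_{tt}^\iota\eta_t(w_t),
\end{equation}
where the subscripts of $q$ now denote time. At $\theta_0$ this is the SE process. At $\hat\theta$, with input $(x_k,g_k)$, it is coordinate $k$ of AMP.

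Let $F_\theta(x,g)$ stand for any entry of
\[
\sigma_z^2\,11\tp+\alpha qq\tp,\qquad\alpha qg\tp,\qquad\alpha\sum_{t<T}\big(\omega_t(w_t)+h_t(S_{tt})\big)e_{t+1}e_t\tp,\qquad\psi(x,w_T,S_{TT}),
\]
and call the means of these four objects $G(\theta)$, $X(\theta)$, $B(\theta)$ and $\bar\psi(\theta)$. The \emph{noise} is $\xi(\theta)=(\xi_G,\xi_X,\xi_B,\xi_\psi,\xi_\chi)$. Its first four components are the averages over $(x_k,g_k)_{k=1}^K$ minus the means, with $\sigma_z1g_0\tp/\sqrt N$ added to $\xi_X$, and $\xi_\chi=D^2-I$. We give $\xi_\psi$ the time index $T$. The matrices of Lemma~\ref{lem:rep} are then
\begin{equation}\label{eq:moments}
G=G(\theta)+\xi_G,\qquad X=X(\theta)+\xi_X,\qquad B=B(\theta)+\xi_B,\qquad D=(I+\xi_\chi)^{1/2}
\end{equation}
at $\theta=\hat\theta$ and $\xi=\xi(\hat\theta)$. Their leading $t\times t$ blocks involve only the leading $(t-1)\times(t-1)$ blocks of $\hat\theta$.

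\begin{lemma}[Regularity of the row process]\label{lem:reg}
Let $\mathcal K=\{|x|\le\ell,\ \norm g_\infty\le\ell\}$.
\begin{enumerate}
\item[(i)] The map $\theta\mapsto\E F_\theta$ is $C^2$ on $\cU$, with derivatives $\lesssim1$. Also, $\sup_\cU|F_\theta|\lesssim1+x^2+\norm g^2$.
\item[(ii)] For $\theta\in\cU$ and $\delta>0$, there is a function $0\le O_{\theta,\delta}(x,g)\lesssim1$ with $\E O_{\theta,\delta}\lesssim\delta$, such that $|F_{\theta'}-F_\theta|\le O_{\theta,\delta}$ on $\mathcal K$ for all $\theta'\in\cU$ with $|\theta'-\theta|_T\le\delta$.
\item[(iii)] On an overwhelming event, all $K$ rows lie in $\mathcal K$ and, for all $\theta,\theta'\in\cU$ and $t\le T$,
\[
|\xi(\theta)|_T\lesssim K^{-1/2},\qquad|\xi(\theta)-\xi(\theta')|_t\lesssim\sqrt{|\theta-\theta'|_t/K}+1/K .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Regard $q$ as a function of $(x,w,\theta)$, and put $\zeta_t=S_{tt}^\iota w_t-x-(Rq)_t$, so that $\zeta=Ag$. The term $(Rq)_t$ involves only $w_1,\dots,w_{t-1}$. Successive one-dimensional affine substitutions therefore show that, given $x$, the vector $w$ has density
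\[
p_\theta(w\mid x)=\phi_S(\zeta)\prod_tS_{tt}^\iota,
\]
where $\phi_S$ is the $\mathcal N(0,S)$ density. No continuity of $\eta_t$ is used here.

For fixed $(x,w)$, both $p_\theta$ and $F_\theta$, with $g=A^{-1}\zeta$, are smooth in $\theta$. The first two derivatives of $F_\theta p_\theta$ are $\lesssim(1+|x|+\norm w)^6p_\theta$. Since $R$ is small, $\norm w\lesssim1+|x|+\norm\zeta$ uniformly on $\cU$. This gives the bound on $F_\theta$ and, for each $x$, a Gaussian majorant in $w$. We may thus differentiate $\E[F_\theta\mid x]$ under the integral, and its derivatives are $\lesssim1+x^6$. Averaging over $x$ proves (i).

(ii) We may assume $\delta\le1$. Run \eqref{eq:row} with $\theta$ and $\theta'$ on the same input in $\mathcal K$. If the segments $[w_s,w'_s]$, $s<t$, contain no break point, then
\[
|w_t-w_t'|\le\ell^k\delta+CT\ell^{-k_1}\max_{s<t}|w_s-w'_s|,
\]
and $CT\ell^{-k_1}\le\frac12$. Suppose that each $w_t$ is farther than $2\ell^k\delta$ from the break points of $\eta_t$ and of $\psi$. By induction, no break point is crossed and $|w_t-w_t'|\le2\ell^k\delta$ for all $t$, so $F_{\theta'}-F_\theta\lesssim\delta$. The excluded event has probability $\lesssim\delta$, because $w_t$ has conditional density at most $S_{tt}^\iota/A_{tt}\lesssim1$ given the past. Take for $O_{\theta,\delta}$ a power of $\ell$ times the sum of $\delta$ and the indicator of this event.

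(iii) Gaussian, sub-Gaussian and chi-square tail bounds control $g_0$ and $\xi_\chi$, and place all rows in $\mathcal K$. Replacing $F_\theta$ by $F_\theta\mathbf 1_{\mathcal K}$ changes its mean by less than $1/K$. After this replacement, $F_\theta\lesssim1$ and, by (ii), $\Var(F_\theta-F_{\theta'})\lesssim|\theta-\theta'|_T$.

Take a $1/K$-net of $\cU$ with at most $(3K)^{2T^2}\le e^{C\ell^2}$ points. Apply Bernstein's inequality, with failure probability $e^{-\ell^3}$, to each $F_\theta$, $F_\theta-F_{\theta'}$ and $O_{\theta,1/K}$ on the net. A union bound gives the claims for $t=T$ on the net, and shows that the sample means of the $O_{\theta,1/K}$ are $\lesssim1/K$. By (ii), the claims extend to $\cU$. For $t<T$, replace the entries of $\theta,\theta'$ outside the leading blocks by those of $\theta_0$.
\end{proof}

With \eqref{eq:moments} and \eqref{eq:defs} read as functions of free variables $(\theta,\xi)$, define
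\[
\cF(\theta,\xi)=\Big(AYY\tp A\tp-(I+R)G(I+R)\tp,\ \ (I+R)\big(I-B-(X-\Gamma U)A^{-1}\big)-AYDA^{-1}\Big).
\]
By \eqref{eq:rep}, $(I+R)\Gamma=AY$ and $(I-B)A-(X-\Gamma U)=\Gamma D$ at $\hat\theta$. This gives the estimating equation
\begin{equation}\label{eq:est}
\cF(\hat\theta,\xi(\hat\theta))=0 .
\end{equation}
The first component of $\cF$ is symmetric. The second is lower triangular, because $X-\Gamma U$ is. The leading blocks of $\cF$ depend only on the leading blocks of $(\theta,\xi)$.

\begin{lemma}[Linearized SE]\label{lem:lin}
Up to errors $\lesssim1/K$ in the value and in the coefficients, $\cF(\theta_0,0)=0$, and the differential of $\cF$ at $(\theta_0,0)$ is $\cL\dot\theta-\cP\xi$, with $\cP$ and $\cL$ as follows. For $A=\chol\Sigma$ and $\dot U=\triu(A^{-1}\xi_X)$,
\begin{equation}\label{eq:P}
\cP\xi=\big(\xi_G-\Omega,\ \xi_B+(\xi_XA\tp+\Omega)\Sigma^{-1}\big),\qquad\Omega=A(\xi_\chi-\dot U-\dot U\tp)A\tp .
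\end{equation}
With $d_t=\dot S_{tt}$, the equation $\cL(\dot S,\dot R)=(\nu,\nu')$ means that, for $s<t$,
\begin{align}
\dot R_{tt}&=\nu'_{tt},\qquad\dot R_{t+1,s}=\kappa_{ts}\dot R_{t,s+1}+\nu'_{t+1,s},\label{eq:L1}\\
\dot R_{t+1,t}&=a_td_t+\textstyle\sum_u\gamma_{tu}\dot R_{tu}+\nu'_{t+1,t},\label{eq:L2}\\
d_{t+1}&=\Psi_t'(v_t)d_t+\textstyle\sum_u\mu_{tu}\dot R_{tu}+2\sum_u\Sigma_{t+1,u}\dot R_{t+1,u}+\nu_{t+1,t+1},\label{eq:L3}\\
\dot S_{t+1,s+1}&=\kappa_{ts}\dot S_{ts}+\mathcal R_{ts}+\nu_{t+1,s+1}.\label{eq:L4}
\end{align}
Here \eqref{eq:L3} includes $t=0$ and \eqref{eq:L4} includes $s=0$, without the terms in which $d$, $\dot S$ or $\dot R$ has an index $0$. The term $\mathcal R_{ts}$ is a linear form in $d_t$, $d_s$ and the first $t+1$ rows of $\dot R$, with coefficients $O(T)$. Finally, the differential of $\bar\psi$ at $\theta_0$ is
\begin{equation}\label{eq:grad}
\nabla\bar\psi\,\dot\theta=d_T\,\frac{d}{dv}\E\,\psi(x,W(v),v)\Big|_{v=v_T}+\sum_u\dot R_{Tu}\,\E[Q_u\,\partial_T\psi(x,W_T,v_T)] .
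\end{equation}
\end{lemma}
\begin{proof}
As $q_t$ is independent of the entries of $g$ with index at least $t$, the matrix $X(\theta)$ is strictly lower triangular. Hence $U=\triu(\Gamma^{-1}\xi_X)$, and differentiating in $\xi$ gives \eqref{eq:P}. At $\xi=0$ we have $Y=D=I$, so that, with $\mathcal E(\theta)=B(\theta)+X(\theta)A^{-1}$,
\[
\cF(\theta,0)=\big(S-(I+R)G(\theta)(I+R)\tp,\ (I+R)(I-\mathcal E(\theta))-I\big).
\]
At $R=0$ the row process is driven by $Ag\sim\mathcal N(0,S)$. Gaussian integration by parts then gives $\mathcal E(S,0)=\alpha\sum_{t<T}M_t(S_{tt})e_{t+1}e_t\tp$. Thus $G(\theta_0)=\Sigma$ and $\mathcal E(\theta_0)=O(1/K)$, and the differential in $\theta$ is, up to the stated errors,
\[
(\dot S-\dot G-\dot R\Sigma-\Sigma\dot R\tp,\ \dot R-\dot{\mathcal E}).
\]

Consider first variations of $S$. The formula for $\mathcal E(S,0)$ gives the term $a_td_t$. We have $G_{t+1,t+1}(S,0)=\Psi_t(S_{tt})$. The entry $G_{t+1,s+1}(S,0)$ depends only on $S_{tt},S_{ss},S_{ts}$, with bounded derivatives, and its derivative in $S_{ts}=S_{st}$ is $\kappa_{ts}$ because $\partial\phi_S/\partial S_{ts}=\partial_t\partial_s\phi_S$.

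Now fix $S=\Sigma$. Given $x$, the vector $z=(v_t^\iota w_t-x)_t$ has density $\phi_\Sigma(z-Rq)$, where $q$ is a function of $(x,z)$ that does not involve $R$. For $u\le j$, the derivative in $R_{ju}$ of the mean of a function $F(x,z)$ is therefore
\[
\E[FQ_u(\Sigma^{-1}Z)_j]=\E[Q_u\,\partial_jF].
\]
For our functions, this is $O(T)$ by Lemma~\ref{lem:jump}(iii), and it vanishes unless $F$ involves $Z_j$. This gives $\dot G$, $\dot B$ and \eqref{eq:grad}. Similarly,
\[
(X(\theta)A^{-1})_{t+1,s}=-\alpha\E\int q_{t+1}\,(\partial_s\phi_\Sigma)(z-Rq)\,dz
\]
has derivative $\alpha\E[\partial_j\partial_s(Q_{t+1}Q_u)]$ in $R_{ju}$. The product $Q_{t+1}Q_u$ involves only $Z_t$ and $Z_{u-1}$, and $u-1<j$. So the derivative vanishes unless $j=t$ and $s\in\{u-1,t\}$. The case $s=u-1$ gives \eqref{eq:L1}. The case $s=t$, added to $\dot B_{t+1,t}$, gives $\gamma_{tu}$.
\end{proof}

Equations \eqref{eq:L1}--\eqref{eq:L3} form a closed system, in which the off-diagonal entries of $\nu$ play no part.

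\begin{lemma}[Growth of the linearized SE]\label{lem:growth}
(i) There is $\lambda\ge1$ such that $\norm{\cL^{-1}(\nu,\nu')}_\lambda\lesssim\norm{(\nu,\nu')}_\lambda$. In the stationary case, this holds for every $\lambda\ge1$ with $\lambda>\lambda_*$.

(ii) In the stationary case, let $1<\lambda'<\lambda_*$. There are $s\ge3$, $c>0$ and $(m,d)\in\R^2$ with the following property. Suppose that $d_s=d$, that row $s$ of $\dot R$ is $me_{s-1}\tp$, and that \eqref{eq:L1}--\eqref{eq:L3} have no forcing after time $s$. Then, for every large $T$, $|\nabla\bar\psi\,\dot\theta|\ge c(\lambda')^T$ for at least one $\psi\in\{v,\psi_*\}$.
\end{lemma}
\begin{proof}
(i) The gains are bounded, so in one step $|d_t|+\sum_u|\dot R_{tu}|$ is at most multiplied by $C$ and increased by $Ct$ times the largest forcing term. Summing \eqref{eq:L4} along diagonals then proves the claim for $\lambda=\max(1,C,\sup|\kappa_{ts}|)$.

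In the stationary case, fix $\bar\kappa\in(\kappa,1)$ and $s_0$ such that $|\kappa_{ts}|\le\bar\kappa$ for $t>s\ge s_0$. Choose $\delta_0\in(0,1]$ with $\delta_0\sup|\kappa_{ts}|\le\bar\kappa$, and $j_0$ with $\kappa'=\bar\kappa(1+2/j_0)<1$. Put
\[
m_t=\sum_u\dot R_{tu},\qquad\sy_t=(m_t,d_t)\tp,\qquad n_t=\sum_{u\le t}(j_0+t-u)\,\delta_0^{\max(s_0-u,0)}|\dot R_{tu}| .
\]
The weights are chosen so that the homogeneous part of \eqref{eq:L1} contributes at most $\kappa'n_t$ to $n_{t+1}$.

If bounded numbers $\delta_{tu}$ tend to zero as $u\to\infty$, uniformly in $t$, then $\sum_u\delta_{tu}\dot R_{tu}=o(1)n_t$ as $t\to\infty$. Indeed, $\delta_{tu}$ is small for $u\ge t/2$, and the weight is at least $ct$ for $u<t/2$. By Lemma~\ref{lem:limit}, we may therefore replace the gains and the off-diagonal entries of $\Sigma$ by their limits. Up to errors of this kind and the forcing,
\[
\dot R_{t+1,t}=\gamma m_t+ad_t,\qquad m_{t+1}=\kappa m_t+\dot R_{t+1,t},\qquad d_{t+1}=\Psi'(v_*)d_t+\mu m_t+2c_*m_{t+1}.
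\]
With $\bar\nu_t$ the largest modulus of a forcing term in \eqref{eq:L1}--\eqref{eq:L3} at time $t$, we obtain
\begin{equation}\label{eq:two}
\begin{aligned}
\norm{\sy_{t+1}-J\sy_t}&\le o(1)(n_t+\norm{\sy_t})+Ct^2\bar\nu_{t+1},\\
n_{t+1}&\le(\kappa'+o(1))n_t+C\norm{\sy_t}+Ct^2\bar\nu_{t+1}.
\end{aligned}
\end{equation}
Choose a norm on $\R^2$ in which $\norm J<\lambda$, and let $N_t=\norm{\sy_t}+\delta n_t$ with $\delta>0$ small. Then $N_{t+1}\le\lambda N_t+Ct^2\bar\nu_{t+1}$ for all large $t$, and the finitely many earlier steps cost a constant factor. So $N_t\le Ct^3\lambda^t\norm{(\nu,\nu')}_\lambda$. Products of the $|\kappa_{ts}|$ along a diagonal are bounded, and \eqref{eq:L4} completes the proof of (i).

(ii) If the eigenvalues of $J$ have equal moduli, let $\mathcal C=\R^2$ and choose a norm with $\norm{J^{-1}}<1/\lambda'$. Otherwise they are real. In that case, use the maximum norm in an eigenbasis, and let $\mathcal C$ be the closed cone on which the dominant coordinate attains the norm. In both cases $J$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$, and expands norms on $\mathcal C$ by a fixed factor greater than $\lambda'$.

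By \eqref{eq:two}, for a large $C_1$ and all large $t$, the conditions $\sy_t\in\mathcal C$ and $n_t\le C_1\norm{\sy_t}$ pass from $t$ to $t+1$ in the absence of forcing, and imply $\norm{\sy_{t+1}}\ge\lambda'\norm{\sy_t}$. Start at a large $s$ from a non-zero $(m,d)\tp\in\mathcal C$, which is allowed since $n_s\le(j_0+1)|m|$. Then $\norm{\sy_T}\ge c(\lambda')^T$ and $n_T\le C_1\norm{\sy_T}$.

For $\psi=v$, \eqref{eq:grad} equals $d_T$. For $\psi_*$ we have $\partial_T\psi_*=Q_{T+1}$, so \eqref{eq:grad} equals
\[
\alpha^{-1}(c_*-\sigma_z^2)m_T+O(|d_T|)+o(\norm{\sy_T}).
\]
As $c_*>\sigma_z^2$, one of the two has modulus at least $c\norm{\sy_T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda$ from Lemma~\ref{lem:growth}(i). By Lemma~\ref{lem:reg}(i), for large $k_1$, the matrix $G(\theta)+\xi_G$ stays above $\Sigma/2$ on $\cU\times\{|\xi|_T\le\ell^{-k_1}\}$, and $\cF$ has first and second derivatives $\lesssim1$ there. Consider two points of this set within $r\ge1/K$ of $(\theta_0,0)$ in $|\cdot|_t$. Taylor's formula on the leading blocks gives
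\begin{equation}\label{eq:taylor}
|\cF(\theta,\xi)-\cF(\theta',\xi')-\cL(\theta-\theta')+\cP(\xi-\xi')|_t\lesssim r\,\big(|\theta-\theta'|_t+|\xi-\xi'|_t\big).
\end{equation}

\emph{Step 1 (Localization):} On the event of Lemma~\ref{lem:reg}(iii), we show by induction on $t$ that
\begin{equation}\label{eq:loc}
G_{[t]}\succ0,\qquad\delta_t\triangleq\max_{s\le t}\lambda^{-s}|\hat\theta-\theta_0|_s\le\ell^{k_2}K^{-1/2},
\end{equation}
for an absolute $k_2$. Assume this for $t-1$, which is an empty condition if $t=1$, and work with the leading $t\times t$ blocks.

By Lemma~\ref{lem:reg}, the matrices \eqref{eq:moments} differ from their values at $(\theta_0,0)$ by $\lesssim\ell^{k_2}\epsilon_T$. So $G_{[t]}\succ0$, and the same bound holds for $\Gamma-\chol\Sigma$ and $Y-I$. In \eqref{eq:rep}, $BA$ involves only the first $t-1$ rows of $A$, and $B(\theta_0)\chol\Sigma+X(\theta_0)\lesssim1/K$. Hence \eqref{eq:rep} gives the rough bound $|\hat\theta-\theta_0|_t\lesssim\ell^{k_2}\epsilon_T$.

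For large $k_0$, this allows us to apply \eqref{eq:taylor} to \eqref{eq:est} and $(\theta_0,0)$ at every time up to $t$. Lemma~\ref{lem:growth}(i) then yields
\[
\delta_t\le\ell^{k_3}\big(K^{-1/2}+\ell^{k_2}\epsilon_T\delta_t\big),
\]
with $k_3$ independent of $k_2$. Taking $k_2=k_3+1$, and then $k_0$ large, closes the induction.

\emph{Step 2 (Linear expansion):} Write $\hat\xi=\xi(\hat\theta)$ and $\xi_0=\xi(\theta_0)$, and define
\begin{equation}\label{eq:V}
\cI(\xi)=\xi_\psi+\nabla\bar\psi\,\cL^{-1}\cP\xi,\qquad V_T(\psi)=K\Var\cI(\xi_0).
\end{equation}
The linear form $\cI$ is deterministic, is computed from \eqref{eq:P}--\eqref{eq:L3} and \eqref{eq:grad}, and satisfies $\cI(\xi)\lesssim\lambda^T\norm\xi_\lambda$.

By \eqref{eq:loc} and \eqref{eq:taylor}, $|\cL(\hat\theta-\theta_0)-\cP\hat\xi|_t\lesssim\epsilon_t^2$, so that $\norm{\hat\theta-\theta_0-\cL^{-1}\cP\hat\xi}_\lambda\lesssim\lambda^T/K$. Lemma~\ref{lem:reg}(iii) gives $\norm{\hat\xi-\xi_0}_\lambda\lesssim K^{-3/4}$. Since $\cD_T=\hat\xi_\psi+\bar\psi(\hat\theta)-\bar\psi(\theta_0)$, we conclude that, on an overwhelming event,
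\begin{equation}\label{eq:exp}
\cD_T-\cI(\hat\xi)\lesssim\epsilon_T^2,\qquad\cI(\hat\xi)-\cI(\xi_0)\lesssim\epsilon_TK^{-1/4},\qquad\cI(\hat\xi)\lesssim\epsilon_T .
\end{equation}
This proves \eqref{eq:conc}.

Redefine $\hat\theta=\theta_0$ whenever $G$ is singular or $\hat\theta\notin\cU$. Then \eqref{eq:exp} also holds in $L^1$. To see this, note that $|b_t|\norm{\br^t}\le C(\norm{\br^t}+\sqrt N)\log K$ for all three coefficients. All iterates up to time $T$ therefore have norm at most $(K^C(1+\norm\bH_{\rm F})^2)^{T+1}(1+\norm{\mathbf y})$, where $\norm\cdot_{\rm F}$ is the Frobenius norm. Gaussian moment bounds give $\E\cD_T^2\le K^{CT}=e^{C\ell}$. By Lemma~\ref{lem:reg}(i), the second moments of $\cI(\hat\xi)$ and $\cI(\xi_0)$ obey the same bound. By Cauchy--Schwarz, the exceptional event contributes at most $e^{C\ell-c\ell^2}\le1/K$.

\emph{Step 3 (Gaussian approximation):} Expand each $\chi_t^2$ as a sum of squares, and write $g_0$ as a normalized sum of $K$ independent copies. Then $\cI(\xi_0)$ has mean $\lesssim\lambda^T/K$, and its centred version is a sum of at most $CKT$ independent centred terms $X_i$, of total variance $\varsigma^2=V_T/K$. Each $X_i$ is $\lesssim\lambda^T/K$ times a variable of the form $1+x^2+\norm g^2$. Truncating this variable at $\ell^4$ gives
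\[
\sum_i\E|X_i|^3\lesssim(\lambda^T/K)(\varsigma^2+K^{-2}).
\]
For independent centred summands, $\mathsf W_1(\sum_iX_i,\mathcal N(0,\varsigma^2))\le\varsigma^{-2}\sum_i\E|X_i|^3$ \cite{gold}. We use this if $\varsigma\ge1/K$, and the trivial bound $2\varsigma$ otherwise. In either case the distance is $\lesssim\lambda^T/K\le\epsilon_T^2$, and \eqref{eq:exp} yields \eqref{eq:clt}.

For fixed $T$ and coefficient (a) or (b), $V_T$ depends on $K$ only through $\Var(\chi_t^2)/N$, and hence converges. Apart from $\psi$, all row functions in $\cI(\xi_0)$ are affine in the last entry of $g$. The limit is thus positive unless $\psi(x,\cdot,v_T)$ is almost everywhere affine for almost every $x$.

\emph{Step 4 (Bias):} By \eqref{eq:rep}, $\hat\theta$ is computed recursively from $g_0$, the $\chi_t$ and the rows $(x_k,g_k)$, and is symmetric in the rows. Let $\hat\theta'$ and $\hat\xi'$ be computed with row $1$ replaced by an independent copy, and let $\delta=\norm{\hat\theta-\hat\theta'}_\lambda$. When both samples satisfy Lemma~\ref{lem:reg}(iii), $\norm{\hat\xi-\hat\xi'}_\lambda\lesssim\sqrt{\delta/K}+1/K$. Both pairs solve \eqref{eq:est}, so \eqref{eq:taylor} and Lemma~\ref{lem:growth}(i) give
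\[
\delta\lesssim\epsilon_T\delta+\sqrt{\delta/K}+1/K,\qquad\text{and hence}\qquad\delta\lesssim1/K .
\]
Let $F$ have time indices at most $t$. By symmetry, and because $\hat\theta'$ has the law of $\hat\theta$ and is independent of row $1$, the corresponding entry of $\E\hat\xi$ equals
\[
\E\big[F_{\hat\theta}(x_1,g_1)-F_{\hat\theta'}(x_1,g_1)\big].
\]
On an overwhelming event, the modulus of this difference is at most $O_{\hat\theta',\ell^k\lambda^t/K}(x_1,g_1)$, since $F$ depends only on the leading $t\times t$ blocks. By independence and Lemma~\ref{lem:reg}(ii), this bound has mean $\lesssim\lambda^t/K$. The exceptional event contributes at most $1/K$, as before. Also, $\E g_0=0$ and $\E\xi_\chi\lesssim1/K$. Thus $\norm{\E\hat\xi}_\lambda\lesssim1/K$ and $\E\cI(\hat\xi)\lesssim\lambda^T/K$. The first bound of \eqref{eq:exp} now proves \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
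Part (i) follows from \eqref{eq:conc} with $\lambda=1$, a union bound over $t$, and Table~\ref{tab}. The upper bound in (ii) follows from \eqref{eq:conc} by letting $\lambda\downarrow\lambda_*$. For the lower bound, we must show that the noise excites the unstable direction. The noise terms at different times are correlated and could in principle cancel, so we construct a random variable whose covariance with the forcing of \eqref{eq:L1}--\eqref{eq:L3} is a single impulse.

\emph{Step 1 (The impulse):} Fix $\lambda'\in(1,\lambda_*)$, take $s,m,d$ from Lemma~\ref{lem:growth}(ii), and put
\[
\nu'_0=me_se_{s-1}\tp,\qquad\nu_0=(d-2m\Sigma_{s,s-1})e_se_s\tp-mv_{s-1}(e_se_{s-1}\tp+e_{s-1}e_s\tp),\qquad\Xi=\nu_0+\nu_0'\Sigma .
\]
The forcing $(\nu_0,\nu_0')$ produces the solution described in that lemma. The first row of $\Xi$ and all entries $\Xi_{i+1,i}$ vanish.

Let $A=\chol\Sigma$ and $\xi_X=\Xi A^{-\mathsf T}$. Then $A^{-1}\xi_X=A^{-1}\nu_0A^{-\mathsf T}+A^{-1}\nu_0'A$, where the last term is strictly lower triangular. So $\dot U+\dot U\tp$ agrees with $A^{-1}\nu_0A^{-\mathsf T}$ off the diagonal. There is therefore a diagonal matrix $\Lambda\lesssim1$ such that $\xi_\chi=\Lambda$ gives $\Omega=-\nu_0$ in \eqref{eq:P}. For these $\xi_X$ and $\xi_\chi$,
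\begin{equation}\label{eq:imp}
\cP\xi=(\xi_G+\nu_0,\ \xi_B+\nu_0').
\end{equation}

\emph{Step 2 (A test variable):} By Lemma~\ref{lem:jump}(iii), after extending the probability space, we can write $Z=Ag$ as $Z_i=Z_i'+\tau\zt_i$, with $\tau=c/T\le\tau_0$ and independent $x,Z',\zt_1,\dots,\zt_T$. Let $\tilde Q_{i+1}$ be the residual of $Q_{i+1}$ from Lemma~\ref{lem:jump}(i). Given $(x,Z')$, it is a function of $\zt_i$ that is orthogonal to $1$ and to $\zt_i$. Hence, for $i\ne j$, the product $\tilde Q_{i+1}\zt_j$ is orthogonal to every square-integrable function of $x$ and a single $Z_t$, and
\[
\E[\tilde Q_{i+1}\zt_j\,Q_{t+1}Z_u]=\tau\,\E[\tilde Q_{i+1}^2]\,\mathbf 1\{(t,u)=(i,j)\}.
\]
It follows that
\[
\phi=\sum_{i<T}\sum_{j\ne i}\Xi_{i+1,j}\frac{\tilde Q_{i+1}\zt_j}{\alpha\tau\E\tilde Q_{i+1}^2}
\]
is orthogonal to all such single-time functions, and that $\alpha\E[\phi\,QZ\tp]=\Xi$. By Lemma~\ref{lem:jump}(i), $\E\phi^2\lesssim1$.

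Let $\phi_k$ be this variable for row $k$, and put
\[
\mathcal Y=\sum_{k=1}^K\phi_k+\sum_{t\le T}\frac{N\Lambda_{tt}\,\chi_t^2}{2(N-t+1)},\qquad\text{so that}\quad\Var\mathcal Y\lesssim K .
\]
The entrywise covariance $\xi=\mathrm{Cov}(\xi_0,\mathcal Y)$ has $\xi_X=\Xi A^{-\mathsf T}$ and $\xi_\chi=\Lambda$. Its components $\xi_B$ and $\xi_\psi$, and the diagonal of $\xi_G$, vanish, because they come from single-time functions.

\emph{Step 3 (Conclusion):} By \eqref{eq:imp} and Lemma~\ref{lem:growth}(ii), $|\mathrm{Cov}(\cI(\xi_0),\mathcal Y)|=|\cI(\xi)|\ge c(\lambda')^T$ for one $\psi\in\{v,\psi_*\}$. Cauchy--Schwarz gives $V_T(\psi)\ge\ell^{-k}(\lambda')^{2T}$.

Let $0<\delta<(1-\vartheta)/8$, and choose $\lambda'<\lambda_*<\lambda$ close to $\lambda_*$. For the given $T$ and large $K$,
\[
\sqrt{V_T(\psi)/K}\ge K^{-(1-\vartheta)/2-\delta},\qquad\varepsilon\le K^{-(1-\vartheta)/2+\delta}.
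\]
The right-hand side of \eqref{eq:clt} is then $o(\sqrt{V_T/K})$, so $\cD_T(\psi)/\sqrt{V_T/K}$ converges in law to $\mathcal N(0,1)$. Hence $|\cD_T(\psi)|\ge K^{-(1-\vartheta)/2-2\delta}$ with probability tending to one. As $\delta$ is arbitrarily small, (ii) follows.
\end{proof}

\section{Results for Hard Slicers}
We now evaluate the criterion analytically for $\iota=0$ and the slicer $\eta$ onto a pulse amplitude modulation alphabet that supports $p$. Since $\eta$ is non-decreasing and $\eta(x)=x$ on the alphabet, $\Psi$ is bounded and non-decreasing. So $v_t$ converges, and we are in the stationary case.

\begin{corollary}\label{cor:slicer}
\begin{enumerate}
\item[(i)] For each alphabet and load, there is $v_0>0$ such that $v_*\le v_0$ implies $\lambda_*<1$ for all three coefficients.
\item[(ii)] For the alphabet $\{\pm1\}$, at every load and noise level, coefficients (b) and (c) have $\lambda_*<1$ if and only if $\Psi'(v_*)<1$.
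\item[(iii)] For the alphabet $\{\pm1\}$ and fixed $\sigma_z$, as $\alpha\to\infty$, we have $\Psi'(v_*)\to0$, whereas $\lambda_*\ge c\sqrt\alpha$ for coefficient (a), with $c$ independent of $\alpha$. At large loads, the horizon is therefore logarithmic for (a) and polynomial for (b) and (c), although the SE is the same.
\end{enumerate}
\end{corollary}
\begin{proof}
For (c), only $\Psi'(v_*)$ needs to be examined. For (a) and (b), $\omega_t=0$. Use the notation of Lemma~\ref{lem:limit} at $\rho=\rho_*$. By symmetry, $\kappa+\gamma$ is $\alpha/2$ times the second derivative of $\E[Q\check Q]$ under a common shift of $Z$ and $\check Z$.

(i) Writing the common component of $Z$ and $\check Z$ as $\sqrt{c_*}\zt$, we get
\[
\kappa+\gamma=\frac{\alpha}{2c_*}\E[Q\check Q(\zt^2-1)].
\]
As $v_*\to0$, $Q$ is bounded and is non-zero with probability $O(e^{-c/v_*})$, with constants depending only on the alphabet. In particular, $c_*\ge\sigma_z^2=v_*-\alpha\E Q^2\ge v_*/2$, so $\kappa+\gamma\to0$. Each of $\mu$, $a$ and $\Psi'(v_*)$ is bounded by a power of $1/v_*$ times the largest $\mathcal N(x,v_*)$ density at a threshold, over symbols $x$. So they also tend to zero, and $J\to0$.

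(ii) Put $s=v_*^{-1/2}$ and $k=\sqrt{(1-\rho_*)/(1+\rho_*)}\in(0,1)$. Then
\[
v_*=\sigma_z^2+4\alpha\Phi(-s),\qquad\Psi'(v_*)=2\alpha s^3\varphi(s).
\]
Given $x=1$, we have $Q\check Q=4\cdot\mathbf 1\{\max(Z,\check Z)<-1\}$, and the case $x=-1$ is symmetric. The maximum has density $2s\varphi(su)\Phi(ksu)$ at $u$. Differentiating at $u=-1$ gives
\[
\kappa+\gamma=4\alpha s^2\varphi(s)\,h(k)>0,\qquad h(k)=s\Phi(-ks)+k\varphi(ks).
\]
We have $h(0)=s/2$ and $h'(k)\le(1-s^2)\varphi(ks)$. If $s\ge1$, this gives $\kappa+\gamma\le\Psi'(v_*)$. If $s<1$, then
\[
h(k)\le\frac s2+(1-s^2)\varphi(0)<0.56,\qquad4\alpha s^2\varphi(s)\le\frac{\varphi(s)}{\Phi(-s)}\le\frac{\varphi(1)}{\Phi(-1)}<1.53,
\]
so $\kappa+\gamma<1$. Table~\ref{tab} gives the claim.

(iii) For large $\alpha$, we have $v_1\ge\alpha$ and $\Psi(\alpha)\ge\alpha$, so $\alpha\le v_*\le\sigma_z^2+2\alpha$. Thus $s$ is of order $\alpha^{-1/2}$, and $\Psi'(v_*)\to0$. From $\bar b(v)=2v^{-1/2}\varphi(v^{-1/2})$, coefficient (a) has
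\[
a=-\alpha\bar b'(v_*)=\alpha s^3(1-s^2)\varphi(s)\ge c\alpha^{-1/2}.
\]
Moreover, $c_*\ge v_*\Theta(0)\ge4\alpha\Phi(-s)^2\ge c\alpha$. As $\kappa+\gamma$ and $\Psi'(v_*)$ are positive, $\lambda_*\ge\frac12\operatorname{tr}J\ge c_*a\ge c\sqrt\alpha$.
\end{proof}

\section{Conclusion}
We obtained the fluctuations and a bias bound for AMP with discontinuous denoisers over a growing number of iterations, and showed that a $2\times2$ matrix decides whether SE keeps polynomial accuracy for polynomially or only logarithmically many of them. Consistency of the Onsager coefficient, which suffices at a fixed iteration, does not settle this question: the way the coefficient responds to errors matters as well. The band-limited coefficient responds correctly to first order, and needs only a linearly stable SE fixed point. The largest polynomial horizon, the critical case $\lambda_*=1$, the behaviour after the escape from SE, and non-Gaussian matrices remain open.

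\end{document}
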